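# Limits of Graphical Reasoning about Confederates in Bayesian Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Antos and Pfeffer propose using reasoning patterns, which are read off the graph of a Bayesian game, to decide which members of an organization would be most dangerous as saboteurs. We determine how far any method that sees only the graph can go in comparing two coalitions. We consider acyclic organizations in which each agent acts once, has a private signal and at most $m$ actions, and shares one utility function with the others. The *damage* of a coalition is the largest expected loss it can cause while everyone else follows the honest strategies.

Under a common prior and optimal honest play, the worst-case ratio between two damages lies between $(m-1)^\kappa$ and $m^\kappa$ on every graph. Here $\kappa$ is the size of a certain minimum cut, and the ratio is unbounded if there is no such cut. Under a common prior and an arbitrary equilibrium, we find the ratio exactly, and we show that the damages of pairs can be any nonnegative numbers. Without a common prior, no comparison survives except inclusion of one coalition in the other. This holds even when the priors are arbitrarily close and all agents agree that the equilibrium played is a best one.

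**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Theory, Economics, Security

**Keywords:** reasoning patterns, Bayesian games, influence diagrams, common prior, minimum cut

## 1. INTRODUCTION

Organizations act on reports that they cannot check. Any member who gathers, summarizes or relays information may be working for the other side, and only a few members can be investigated. The investigator usually knows who reports to whom. She rarely knows what each member has seen, or what each mistake would cost.

Take a field agent who reports to a desk officer, who then acts. The officer seems the more dangerous of the two, since she can behave as though she had received any report she likes. But only the field agent may know which false report would do harm. One of them has more control and the other has more knowledge, and it is unclear whether the organizational chart can rank them.

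Antos and Pfeffer [2] raise this question as the main application of their theory of reasoning patterns in Bayesian games. They describe an intelligence agency that may contain two *confederates*, and ask which pairs deserve the most concern. They suggest answering from the patterns, which are configurations of paths in a multi-agent influence diagram (MAID) [8]. The attraction of this approach is that it needs neither the utilities nor the probabilities. Their argument is informal, and leaves open what it could guarantee if the patterns were refined.

We bound all such refinements at once. For coalitions $S$ and $T$, we ask for the least $K$ such that the damage of $S$ is at most $K$ times the damage of $T$ in every game on a given graph. Each agent acts once, has a private signal and at most $m$ actions, and shares the agency's utility when honest. If $S\subseteq T$, then $K=1$. Otherwise the answer is as follows.

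| Priors | Honest play | Least $K$ |
|---|---|---|
| Common | Optimal (a best equilibrium) | Between $(m-1)^\kappa$ and $m^\kappa$ if the smallest cut that $T$ controls has size $\kappa$; infinite if there is none |
| Common | Any equilibrium | $(m-1)^\ell$ if $S$ is one agent who reaches $T$ through an unbranched chain of $\ell$ agents; otherwise infinite |
| Different | An equilibrium that is best for everyone | Infinite |

The lower bounds hold for each graph and each choice of $S$ and $T$. Graphical comparison of pairs thus has a sound basis in a well-coordinated agency with a common prior. It gives no guarantee on damage once the common prior is dropped, which is the setting that [2] was designed to reach.

Section 2 gives the model. Sections 3, 4 and 5 prove the three rows of the table. Section 6 allows the honest agents to anticipate confederates and returns to the example of [2]. Section 7 lists what remains open.

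### Related Work

Reasoning patterns are due to Pfeffer and Gal [11], and [1] gives an algorithm for finding them. Like the incentive criteria of Everitt et al. [5], they concern whether a node can matter at all. The closest precedent we know for *ranking* nodes from a graph is the work of Poh and Horvitz [12], who order chance nodes by their value of information for one decision-maker.

Carminati et al. [4] study equilibria of games with hidden saboteurs and the cost of not knowing who they are. Recent work on teams of language models scores coalitions by Shapley values [14], or by an influence measure for stealthy insiders [15]. These approaches use a specified game or runs of the system. We know of no earlier bounds on the ratio of two damages in terms of the graph.

Several of our tools are standard. The distinction between optimal and person-by-person optimal teams comes from team theory [10]. Paying a power of $m$ for guessing actions is a familiar step, used for instance in bounding the price of uncorrelation [3]. Our main lower bound uses one-time passwords, a simple form of the authentication codes of [7], and other examples use additive secret sharing. Cuts and connectivity also govern communication in the presence of corrupt nodes [9, 13]. That literature designs protocols to resist corruption, whereas our upper bounds must hold for every optimal or equilibrium protocol and every utility function.

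## 2. AGENCIES AND CONFEDERATES

A **reporting graph** $G$ is a finite directed acyclic graph. Its nodes are $n$ agents and a utility node $U$, which is the only sink. An **agency** on $G$ consists of:

1. a finite set of states, with a prior $P$ of full support;
2. for each agent, a private signal, which is a function of the state;
3. for each agent $v$, an action set $\mathbb Z_{m_v}$ with $2\le m_v\le m$;
4. a real utility $u$, which depends on the state and on the actions of the parents of $U$.

This follows the representation of common-prior games in [2], where one chance node has a deterministic child for each agent. In our constructions, an agent's signal is constant unless we say otherwise.

An agent's **observation** consists of her signal and her parents' actions. A **rule** maps observations to actions, and a **profile** $\rho$ gives a rule to each agent. We write $V(\rho)$ for the expected utility. A profile is an **equilibrium** if no single agent can raise $V$, and **optimal** if it maximizes $V$. The optimal profiles are exactly the best equilibria.

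Fix an honest profile $\sigma$. Confederates know one another and want to minimize $u$. They may agree on a plan in advance, but each sees only her own observation during play. The **damage** of a set $R$ of agents is

$$\Delta(R)=V(\sigma)-\min\{V(\rho):\rho\text{ agrees with }\sigma\text{ outside }R\}.$$

Damage is nonnegative and monotone in $R$. Randomized rules are covered by adding an independent private coin to each signal, which changes neither damages, equilibrium nor optimality. We measure only the harm done, and do not model detection.

At an equilibrium, $\Delta(\{v\})$ is the expected gap between the best and the worst action of $v$, given her observation. It therefore measures how strongly her decision is *motivated*, in the sense of [1, 11], when the others follow $\sigma$.

Let $S$ and $T$ be nonempty sets of agents. We define $K_{\rm opt}(S,T)$ as the least $K\ge0$ such that

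$$\Delta(S)\le K\,\Delta(T)$$

for every agency on $G$ and every optimal $\sigma$. If no constant works, it is $\infty$. We define $K_{\rm eq}(S,T)$ in the same way, with $\sigma$ ranging over all equilibria. Both depend only on $G$, $S$, $T$ and $m$. Throughout, $[\cdot]$ denotes the indicator of a condition.

## 3. COMPARISONS UNDER OPTIMAL PLAY

The members of $T$ can change their own actions. They can also agree to misread a report that several of them receive. We represent both abilities in a graph $G_T$. For each agent $v\notin T$ with a child in $T$, add a node $v^\circ$, called a **tap**, and an edge $v\to v^\circ$. Replace each edge $v\to t$ with $t\in T$ by $v^\circ\to t$. The **controlled nodes** are the taps and the members of $T$.

Let $\kappa=\kappa(S,T)$ be the least size of a set of controlled nodes that meets every directed path in $G_T$ from $S\setminus T$ to $U$. It can be found by one maximum-flow computation. We have $\kappa=0$ exactly when $S\subseteq T$. We set $\kappa=\infty$ if some directed path from $S$ to $U$ avoids $T$. In all other cases $\kappa\le|T|$.

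**Theorem 1:** *If $\kappa$ is finite, then $K_{\rm opt}(S,T)\le m^\kappa$. If in addition $S$ and $T$ are disjoint, then $K_{\rm opt}(S,T)\le m^\kappa-1$.*

PROOF: Let $M$ be a set of $\kappa$ controlled nodes as in the definition. Give each tap $v^\circ$ the action set and the value of $v$. Let $E$ be the product of the action sets of the nodes in $M$, so that $|E|\le m^\kappa$.

For a profile $\rho$ and $e\in E$, run $\rho$ on $G_T$, adding $e_x$ to the value of each $x\in M$ as soon as that value is computed. This defines a profile $\rho^e$ of the original game that differs from $\rho$ only on $T$. Indeed, a shift at $t\in T$ is made by $t$, and a shift at $v^\circ$ is made by the children of $v$ in $T$ when they read her action.

We claim that $\sum_{e\in E}V(\rho^e)$ does not depend on the rules of $S\setminus T$. Fix a state. The map from $e$ to the resulting values on $M$ is a bijection of $E$, because in a topological order the unshifted value of each node depends only on earlier coordinates of $e$. Summing over $e$ is therefore the same as summing over all assignments of values to $M$. Given such an assignment, the inputs of $U$ are computed using only nodes that have a path to $U$ avoiding $M$. No member of $S\setminus T$ is such a node, which proves the claim.

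Put $L(\rho)=V(\sigma)-V(\rho)$. This is nonnegative because $\sigma$ is optimal. Let $\tau$ attain the damage of $S$, and obtain $\bar\tau$ from $\tau$ by restoring the honest rules of $S\setminus T$. Every $\bar\tau^e$ agrees with $\sigma$ outside $T$. Hence

$$\Delta(S)=L(\tau)\le\sum_{e\in E}L(\tau^e)=\sum_{e\in E}L(\bar\tau^e)\le m^\kappa\Delta(T).\tag{1}$$

If $S$ and $T$ are disjoint, then $\bar\tau=\sigma$, and the term $e=0$ of the last sum vanishes. $\square$

In effect, $T$ guesses what $S$ would have sent across the cut. The next theorem shows that, on every graph, the utilities and signals can force $T$ to pay for $\kappa$ such guesses. This remains so when all reports pass through one honest agent, or when $T$ can intervene at several stages.

**Theorem 2:** *For every reporting graph and all nonempty $S$ and $T$, we have $K_{\rm opt}(S,T)\ge(m-1)^\kappa$ if $\kappa$ is finite, and $K_{\rm opt}(S,T)=\infty$ otherwise.*

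PROOF: In both constructions below, the state includes an alarm bit $\alpha$, which equals 1 with a small probability $\eta>0$. We will define when $U$ is *active*. The utility is 1 if $U$ is active and $\alpha=1$, or inactive and $\alpha=0$. Otherwise it is 0.

*The cases $\kappa=0$ and $\kappa=\infty$.* Let $D$ consist of $S$ and all agents descended from $S$. The members of $S$ see $\alpha$. An agent in $D$ plays 1 if all her parents in $D$ play 1 and, in case she belongs to $S$, also $\alpha=1$. In all other cases agents play 0. Call $U$ active if all its parents in $D$ play 1.

This profile has value 1, so it is optimal. If $S$ acts on $1-\alpha$ instead, the value is 0. Thus $\Delta(S)=1$, and $\Delta(T)=1$ when $S\subseteq T$. If some path from $S$ to $U$ avoids $T$, then every agent on it plays 0 when $\alpha=0$, whatever $T$ does. In that case $\Delta(T)\le\eta$, and we let $\eta\to0$.

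*The case $1\le\kappa<\infty$.* Give capacity 1 to the controlled nodes of $G_T$, and infinite capacity to everything else. By the integral max-flow min-cut theorem [6], there are $\kappa$ paths from $S\setminus T$ to $U$, no two of which share a controlled node. Shorten each so that only its first node lies in $S\setminus T$, and call these first nodes *sources*.

Let $H$ be the set of agents outside $T$ on the paths. The nodes of $H$ divide the paths into *links*. A link starts at some $v\in H$ and ends at some $w\in H\cup\{U\}$. It is either a single edge, or it is *exposed* and has the form

$$v\to v^\circ\to t_1\to\dots\to t_j\to w,\qquad t_1,\dots,t_j\in T.$$

Exposed links on different paths start at different agents, because each tap is used only once. Each member of $T$ lies on at most one link.

Give every agent $m$ actions. For each $v\in H$, the state includes a uniformly random ordered pair $(z_v,y_v)$ of distinct actions. These pairs are independent of one another and of $\alpha$. An agent in $H$ sees her own pair, and the pair of each agent from whom a link reaches her. Sources also see $\alpha$. The honest profile is as follows.

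- A member of $T$ on a link repeats the action of the agent before her. Agents on no path play 0.
- A link from $v$ *rings* if the value it delivers to its end is $y_v$.
- A source is active if $\alpha=1$. Any other node of $H\cup\{U\}$ is active if all links entering it ring.
- An agent $v\in H$ plays $y_v$ if she is active, and $z_v$ otherwise.

By induction, each node of $H\cup\{U\}$ is active exactly when $\alpha=1$. The profile therefore has value 1 and is optimal. If the sources act on $1-\alpha$, the value is 0, so $\Delta(S)=1$.

Now fix any plan for $T$, and condition on $\alpha=0$. For $v\in H$, let $x_v$ be the action she plays and $x'_v$ the other member of her pair. Whether $v$ is active depends only on the pairs of agents earlier in a topological order. Swapping a uniform pair according to an independent event leaves it uniform. Hence the pairs $(x_v,x'_v)$ are again independent and uniform.

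Condition further on $x=(x_v)_{v\in H}$. Each $x'_v$ is then uniform on $m-1$ values, independently of the others. Agents outside $H$ have constant signals, so $x$ determines every action in the game. Call a link from $v$ *altered* if it delivers a value other than $x_v$. Only exposed links can be altered, and $x$ determines which ones are. An unaltered link from $v$ rings only if $v$ is active. An altered one rings only if it delivers $x'_v$.

Suppose that $U$ is active, and walk backwards along one of the $\kappa$ paths. Each link we meet rings, up to and including the first altered one. We must meet an altered link, because the source is inactive. So on each path, the last altered link delivers the value $x'_v$ of the agent at its start.

These $\kappa$ agents are distinct, and both they and the delivered values are determined by $x$. Therefore $U$ is active with probability at most $(m-1)^{-\kappa}$. It follows that $\Delta(T)\le\eta+(m-1)^{-\kappa}$, and we let $\eta\to0$. $\square$

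Together the theorems give $K_{\rm opt}=(1-o(1))\,m^\kappa$ as $m\to\infty$, whenever $\kappa$ is finite. For disjoint coalitions with $\kappa=1$, they give exactly $m-1$.

Both bounds of Theorem 1 are also attained exactly, for every $m$ and every $\kappa\ge1$. Take $\kappa$ disjoint paths $s_i\to t_i\to U$, with $S=\{s_i\}$ and $T=\{t_i\}$. Draw distinct $z,y\in\mathbb Z_m^\kappa$ uniformly. Agent $s_i$ sees $(z_i,y_i)$ and sends $z_i$, and $t_i$ repeats it. The utility is $-1$ if the agents $t_i$ together play $y$, and 0 otherwise. Then $\Delta(S)=1$ and $\Delta(T)=1/(m^\kappa-1)$.

For the bound $m^\kappa$, draw $z$ and $y$ independently and uniformly. Add to both coalitions one more parent of $U$, who honestly plays 0, and charge the loss only when she also plays 1.

The proof of Theorem 1 uses only that $S\cup T$ cannot jointly improve on $\sigma$. To compare pairs, it is thus enough that no four agents can improve. This number cannot be lowered.

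**Proposition 1:** *For all $a,b\ge1$, there is an agency with binary actions, disjoint coalitions $S$ and $T$ of sizes $a$ and $b$ with $\kappa(S,T)<\infty$, and a profile that no group of fewer than $a+b$ agents can improve, such that $\Delta(S)=1$ and $\Delta(T)=0$.*

PROOF: Put $k=a+b$. Add $k$ offices, each with $2k-1$ analysts. Every member of $S$ reports to every analyst, every analyst reports to every member of $T$, and $T$ is the set of parents of $U$. The analysts of office $g$ see a fair bit $c_g$. These bits are independent, and $c$ is their sum modulo 2.

The members of $S$ play 0. An analyst plays her bit if all of $S$ play 1, and plays 0 otherwise. Each member of $T$ plays the sum modulo 2 of the $k$ office majorities. The utility is $-1$ if all of $T$ play $c$, it is $+1$ if all play $1-c$, and it is 0 otherwise.

The value is 0 whenever some $c_g$ affects no action. Hence $V(\sigma)=0$ and $\Delta(T)=0$. If all of $S$ play 1, the value is $-1$, so $\Delta(S)=1$.

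Now let fewer than $k$ agents deviate. They are a minority in every office, and they miss some office entirely. The actions of $S$ are constants. If these are not all 1, the bit of the missed office affects no action, and the value is 0. If they are all 1, the deviators include all of $S$, so some member of $T$ is honest. She plays $c$, and the value is at most 0. $\square$

## 4. COMPARISONS IN EQUILIBRIUM

We now assume only that no single honest agent can improve. The graph then places no constraint on the damages of pairs.

**Proposition 2:** *Let $G$ be any reporting graph with at least two agents. Choose a number $w_R\ge0$ for each set $R$ of at least two agents. There is an agency on $G$ with binary actions, and an equilibrium, such that $\Delta(T)=\sum_{R\subseteq T}w_R$ for every $T$.*

PROOF: Let $r$ be the number of such sets. The state consists of a uniformly chosen set $R$ and independent fair bits $c_v$. Agent $v$ sees $R$ and $c_v$.

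Choose one outgoing edge at each agent. The chosen edges form a tree directed towards $U$. In the *parity relay*, each agent plays the sum modulo 2 of the actions that reach her along chosen edges. Let $\pi$ be the corresponding sum at $U$. Take the parity relay as the honest profile, and set

$$u=-r\,w_R\,(-1)^{\pi+\sum_{v\in R}c_v}.$$

Condition on $R$. If some member of $R$ is honest, her bit affects no action, and the expected utility is 0. In particular no single agent can change the value, so the profile is an equilibrium. If $R\subseteq T$, each member of $R$ can add her bit to the sum she relays. This gives $u=-r\,w_R$, the least possible utility. Averaging over $R$ proves the formula. $\square$

Some comparisons survive for single agents. A **chain of command** from $s$ to $T$ is a sequence $s=v_1,\dots,v_\ell$ of agents outside $T$ such that $v_{i+1}$ is the only child of $v_i$, and all children of $v_\ell$ belong to $T$. There is at most one such chain.

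**Theorem 3:** *For every reporting graph and all nonempty $S$ and $T$,*

$$K_{\rm eq}(S,T)=\begin{cases}1&\text{if }S\subseteq T,\\(m-1)^\ell&\text{if }S=\{s\}\text{ and a chain of command of }\ell\text{ agents leads from }s\text{ to }T,\\\infty&\text{otherwise.}\end{cases}$$

PROOF: The first case follows from monotonicity and Theorem 2. Put $q=m-1$.

*Upper bound for a chain.* Let $v$ be an agent whose set $C$ of children does not contain $U$. Let $\lambda(o,e)$ be the loss in $V$ when $v$ adds $e$ to her action at observation $o$ alone. At an equilibrium $\lambda(o,e)\ge0$, and $\lambda(o,0)=0$. Losses at different observations add, since $v$ does not affect her own observation. Hence

$$\Delta(\{v\})=\sum_o\max_e\lambda(o,e)\le\sum_{e\ne0}\sum_o\lambda(o,e)\le q\,\Delta(C).$$

For the last step, note that $\sum_o\lambda(o,e)$ is the loss when $v$ always adds $e$. Her children can cause the same loss by adding $e$ when they read her action. Applying this inequality along the chain gives $\Delta(\{s\})\le q^\ell\Delta(T)$.

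*Lower bound for a chain.* Give every agent $m$ actions, and extend the chain to a path ending at $U$. Agents after $v_\ell$ on this path repeat their predecessor, and agents off the path play 0. Let $a$ be the action of the last agent on the path.

The state consists of independent uniform variables $J\in\{1,\dots,\ell+1\}$ and $y_1,\dots,y_\ell\in\mathbb Z_m\setminus\{0\}$. Agent $v_i$ sees $y_i$ and whether $J<i$. Agent $v_1$ plays 0. For $i\ge2$, agent $v_i$ repeats her predecessor if $J<i$. If $J\ge i$, she plays 0 when her predecessor plays 0, and $y_i$ otherwise. Set $u=-(\ell+1)f_J(a)$, where

$$f_j(a)=q^{\ell-j}\big(q\,[a=y_j]-[a\ne0]\big)\quad(j\le\ell),\qquad f_{\ell+1}(a)=[a\ne0].$$

In honest play all actions are 0 and the value is 0. The loss from a deviation is $\sum_j\mathrm E[f_j(a)\mid J=j]$. For $j\le\ell$, the $j$-th term vanishes if $a$ is independent of $y_j$ given $J=j$.

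If only agents outside the chain deviate, the chain still plays 0 and $a$ is constant. The loss is then 0 or 1. So none of these agents can gain, and $\Delta(T)\le1$.

Now let $v_i$ deviate alone. When $J<i$, her action is relayed unchanged and is independent of $y_J$, so these terms vanish. When $J\ge i$, she plays some $b$ that depends only on $y_i$. If $b=0$, there is no loss. If $b\ne0$, then $a=b$ for $J=i$, $a=y_J$ for $i<J\le\ell$, and $a\ne0$ for $J=\ell+1$. Given $y_i$, these terms sum to

$$q^{\ell-i}\big(q\,[b=y_i]-1\big)+\sum_{j=i+1}^{\ell}q^{\ell-j}(q-1)+1=q^{\ell-i+1}\,[b=y_i].$$

This is nonnegative, so the profile is an equilibrium. Taking $i=1$ and $b=y_1$ gives $\Delta(\{s\})=q^\ell$.

*The infinite cases.* If $|S|\ge2$ and $S\not\subseteq T$, apply Proposition 2 with $w_S=1$ and all other weights 0.

It remains to treat $S=\{s\}$ with $s\notin T$ and no chain of command. Start at $s$, and move on as long as the current agent's only child is an agent outside $T$. Let $Z$ be the set of agents visited, and $v$ the last of them. If $U$ is a child of $v$, then $\kappa=\infty$ and Theorem 2 applies. Otherwise $v$ has a child $x\notin T$, since there is no chain of command. She also has a second child $x'$, since we stopped at her.

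Use binary actions, and let $x$ and $x'$ see independent fair bits $c$ and $c'$, respectively. Agent $s$ plays 0, and the rest of $Z$ repeat their predecessor. All other agents run a parity relay, leaving the actions of $Z$ out of their sums. In addition, $x$ and $x'$ each add their own bit if $v$ plays 1. Their tree paths to $U$ avoid $Z$, because $G$ is acyclic. Set $u=-(-1)^{\pi+c+c'}$.

The honest value is 0. A deviation by one member of $Z$ gives value $0$ or $-1$, and $s$ obtains $-1$ by playing 1. Now consider deviators who avoid $Z$ and omit at least one of $x,x'$. One of the two bits then affects no action, so the value is 0. This covers $T$ and every single agent outside $Z$. The profile is therefore an equilibrium with $\Delta(S)=1$ and $\Delta(T)=0$. $\square$

The exponent thus measures width under optimal play and length in equilibrium. Along a chain of $\ell$ agents we have $\kappa=1$, so $K_{\rm opt}=m-1$ however long the chain is, while $K_{\rm eq}=(m-1)^\ell$.

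## 5. COMPARISONS ACROSS BLOCKS

With a common prior, the examples of Section 4 can be excluded by assuming that the agents choose a best equilibrium. We now show that this remedy needs the common prior.

In the formalism of [2], each agent uses a *block* containing her own model of the game. Let all blocks have the same graph, signals and utility, and differ only in the prior over states. Each agent knows which block the other honest agents use. In an equilibrium, each agent best responds under her own prior. An equilibrium is **unanimously best** if every agent likes it at least as much as any other equilibrium, pure or mixed.

**Theorem 4:** *Let $G$ be any reporting graph, let $S\not\subseteq T$, and let $0<\delta,\theta<1$. There is an agency on $G$ with binary actions in which one agent holds a prior $Q$ and all others hold a prior $P$, with $1-\delta\le P/Q\le1+\delta$ in every state. It has a unanimously best equilibrium at which the damages, measured under $P$, satisfy $\Delta(S)\ge1$ and $\Delta(T)\le2\theta$.*

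PROOF: Choose $s\in S\setminus T$ and a path from $s$ to $U$. Write actions as $\pm1$, and let $a$ be the action of the last agent on the path. The state is $(c,\chi,\xi)\in\{\pm1\}^3$. Agent $s$ sees $(c,\chi)$ and holds the uniform prior $Q$. The others hold $P(c,\chi,\xi)=(1+\delta\xi)/8$. Set

$$u=a\,c\,(\theta+\chi\xi/\delta).$$

Under both priors, $(c,\chi)$ is uniform and independent of $\xi$, which nobody sees. So every profile has values

$$V_Q=\theta\,\mathrm E[ac],\qquad V_P=\theta\,\mathrm E[ac]+\mathrm E[ac\chi].$$

In the profile $\sigma$, agent $s$ plays $c$, the rest of the path repeats it, and all other agents play $+1$. Both values equal $\theta$. This is the maximum of $V_Q$, so $s$ best responds.

As long as $s$ keeps her rule, $\chi$ affects no action, and $V_P=\theta\,\mathrm E[ac]$ lies in $[-\theta,\theta]$. Hence $\sigma$ is an equilibrium and $\Delta(T)\le2\theta$. If $s$ plays $-c\chi$ instead, then $V_P=-1$. Hence $\Delta(S)\ge1$.

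Finally, consider any equilibrium, possibly mixed. Let $X$ be the actions of the parents of $s$, which are independent of the state. Let $h(X,b)$ be the expectation of $a$ given $X$ when $s$ plays $b$. It does not depend on $(c,\chi)$, since no other agent sees them. Because $s$ best responds under $Q$,

$$\mathrm E[ac\mid X,c,\chi]=\max_b\ c\,h(X,b).$$

The right side does not involve $\chi$, so $\mathrm E[ac\chi]=0$. Every agent therefore expects $\theta\,\mathrm E[ac]\le\theta$, and $\sigma$ is unanimously best. $\square$

In this example, $s$ holds a piece of information that she considers worthless and her colleagues consider important. When honest she leaves it out of her report, so the others cannot misuse it. If the utility is rescaled to $[0,1]$, both damages are $O(\delta)$. Their ratio is nevertheless unbounded for each fixed $\delta$.

## 6. USING THE BOUNDS TO ANALYZE AN AGENCY

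So far the honest agents have ignored the possibility of confederates. In [2] they are aware of it. Suppose therefore that there is a common prior, and that with probability $p$ a coalition is drawn from a known distribution, independently of the state. Its members learn who they are and receive utility $-u$.

Theorem 1 changes only by an additive term. Suppose that $V(\sigma)$ is within $g$ of the maximum. Every term in the first sum of (1) is then at least $-g$, so

$$\Delta(S)\le m^\kappa\big(\Delta(T)+g\big).$$

If $u$ lies in $[0,1]$ and $\sigma$ maximizes the agency's guaranteed payoff in the game with confederates, then $(1-p)V(\sigma)+p\ge(1-p)\max V$. We may therefore take $g=p/(1-p)$.

Our lower bounds used ties and unreached observations, so a small chance of confederates might seem enough to upset them. The following perturbation, in the spirit of trembling-hand arguments, removes both features.

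**Proposition 3:** *Let $\sigma$ be an equilibrium of a common-prior agency in which all agents have the same action set, and let $\varepsilon>0$. There is an agency with the same graph and actions, and an equilibrium $\sigma'$, in which every damage is within $\varepsilon$ of its old value. Under $\sigma'$, every observation has positive probability and a unique best action. If $\sigma$ is optimal, so is $\sigma'$.*

PROOF: Enlarge the state so that each agent independently receives a private *drill* with probability $\gamma\in(0,1)$. A drill is a uniformly random function from her parents' actions to her own. Under $\sigma'$, an agent follows her drill if she has one, and follows $\sigma$ otherwise. Let $o$ be the tuple of actions that $\sigma'$ produces at the parents of $U$. It is a function of the enlarged state. Set

$$u'=[\text{nobody has a drill}]\cdot u+\gamma\,[\text{the parents of }U\text{ play }o].$$

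For a profile $\rho$, let $\rho_0$ be its restriction to observations without a drill. Then

$$V'(\rho)=(1-\gamma)^nV(\rho_0)+\gamma\Pr{}_\rho(\text{the parents of }U\text{ play }o).$$

The second term is maximized by $\sigma'$. So equilibrium and optimality are preserved, and the damages tend to their old values as $\gamma\to0$.

Fix an agent $v$, an observation of hers, and a path from $v$ to $U$. With positive probability, $v$ has the given signal and drill status, her parents' drills make them play the given actions, and the drills after $v$ on the path make each agent repeat her predecessor. Thus the observation is reached. A change of action there strictly lowers the second term and cannot raise the first. $\square$

There are finitely many of these strict preferences, so they persist for all small enough $p$. Each confederate best responds by following a plan that attains her coalition's damage. The lower bounds of Theorems 2 and 3 are therefore approached by exact Bayes–Nash equilibria with $p>0$. The honest rules are also well-distinguishing in the sense of [2], since observations with different unique best actions have different expected utilities.

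We can now treat the four-agent example of [2], identifying each report with its author's action. Agents 1 and 2 report to agent 3, who reports to agent 4, and the actions of agents 3 and 4 enter the utility. Agent 4 wants to compare the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$.

With a common prior and optimal play, Theorem 1 gives $\Delta(\{1,2\})\le(m-1)\Delta(\{3\})$. For binary actions, agent 3 alone is thus at least as dangerous as both signaling agents together.

With three actions this already fails. Draw $y_1\in\mathbb Z_m$ and $y\in\mathbb Z_m\setminus\{0\}$ uniformly and independently, and put $y_2=y-y_1$. Agents 1 and 2 see $y_1$ and $y_2$, respectively, and play 0. Agent 3 plays the sum $a_3$ of their actions, agent 4 plays 0, and $u=-[a_3=y]$. This profile is optimal, and $\Delta(\{1,2\})=1$. Each $y_i$ alone is independent of $y$, so both other pairs have damage $1/(m-1)$.

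If agent 4 knows only that her colleagues are in equilibrium, then by Proposition 2 the three damages can be any nonnegative numbers.

## 7. CONCLUSION & FUTURE WORK

We have determined when the graph of an agency bounds the damage of one coalition by a multiple of the damage of another. Under a common prior and optimal play, a minimum cut gives the exponent of the best constant. Under a common prior and equilibrium play, only inclusion and chains of command give bounds. Without a common prior, only inclusion does. These limits apply to any extension of the reasoning patterns that uses the graph alone.

Three questions remain. First, Theorems 1 and 2 leave a factor of $(m/(m-1))^\kappa$. It is at most 4 when $T$ is a pair, but it can be large for binary actions and large cuts. Second, we have not characterized the graphs that allow comparisons when only groups of an intermediate size optimize jointly. Third, our lower bounds allow every agent a private signal and let the utility depend on the whole state. A diagram that restricts these dependencies may support stronger comparisons.
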